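# Eliminating the larger level first: the treewidth of random BN2O networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** After rank-one decomposition, inference in a two-level noisy-or (BN2O) network is governed by the treewidth of a bipartite graph. One of the triangulation heuristics of Savicky and Vomlel eliminates the whole larger level of this graph first. We ask how much this restriction loses on random networks. Let the levels have $n\le m$ nodes, let each edge be present independently with probability $p$, and put $\theta=mp^2$. If $n\theta\to\infty$ and $\theta=o(\ln n)$, then with high probability the treewidth is $n-(2+\sqrt2+o(1))\ln(n\theta)/\theta$, and an ordering that starts with the larger level attains this estimate. If $\theta\sim c\ln n$ and $c$ avoids an explicit sequence $2,\frac43,1,\frac34,\frac8{13},\dots$, we determine the treewidth exactly, and the restriction loses nothing. At the threshold $c=2$ we find the limiting distribution. The two formulas carry over to Erdős–Rényi graphs.

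## 1 Introduction

A BN2O network has two levels of binary variables, and each variable of the bottom level is a noisy-or of its parents in the top level. Rank-one decomposition [3] reduces inference in it to the triangulation of the undirected bipartite graph on the two levels, called the BROD graph. Savicky and Vomlel [11] proved that this graph is never harder to triangulate than the graph obtained by parent divorcing (the PD graph). They also observed that its treewidth is at most the size of the smaller level. This led them to the heuristic *minfill-pll*, which eliminates the larger level first, and which they tested on random networks.

The restriction is severe. It excludes every ordering that interleaves the levels, and when the bottom level is the larger one, it reproduces plain moralization. In this paper we ask whether interleaving helps on random networks. The answer requires more than the order of magnitude of the treewidth. Under our assumptions the treewidth is $n-o(n)$, where $n$ is the size of the smaller level, and what matters is the number of nodes saved.

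Earlier work does not give this number. Gao proved linear lower bounds for random two-level networks [6] and for random intersection graphs [7]. For Erdős–Rényi graphs, the treewidth is known to be $n-o(n)$ when the average degree grows [10, 12], and the sparse range is studied in [4]. The closest result known to us concerns bandwidth. Kuang and McDiarmid [9] showed that for constant edge probability $q$ it equals $n-(2+\sqrt2+o(1))\log_{1/(1-q)}n$. The constant $2+\sqrt2$, and the staircase of non-edges behind it, come from that setting. Since treewidth is at most bandwidth, their result gives an upper bound on the treewidth of those graphs. Our main task is the lower bound: neither branching of the junction tree nor mixing the two levels in its separators improves on the staircase.

Section 2 introduces the model and the staircase, called a half graph. In Section 3 we construct triangulations that eliminate the larger level first, and in Section 4 we prove a matching lower bound for all triangulations. Section 5 contains the resulting formulas (Theorems 3 and 4). It also shows that, in the range of these formulas, rank-one decomposition gives essentially no advantage in treewidth when the top level is the smaller one.

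## 2 Random BN2O networks

We write $tw$ for treewidth. The total table size of a triangulation is $\sum 2^{|C|}$ over its maximal cliques $C$, and $tts$ is its minimum over all triangulations. For a graph $F$, let $v(F)$ and $e(F)$ be its numbers of nodes and edges. Its *density* is $e(F)/v(F)$.

**Definition 1.** The *random BROD graph* $G=G(n,m,p)$ has levels $U$ and $W$ with $|U|=n$ and $|W|=m$. Each edge between the levels is present independently with probability $p$. Put
$$\theta=mp^2,\qquad D=n\theta,\qquad \rho=\frac{\ln D}{\theta}.$$

Thus $\theta$ is the expected number of common neighbors of two nodes of $U$. Limits are taken as $n\to\infty$, and *whp* means with probability tending to one. Unless stated otherwise, we assume
$$m\ge n,\qquad D\to\infty,\qquad \theta=O(\ln n). \tag{A}$$
Either level may be the top one. From (A) we get $p\to0$, $\rho=\Omega(1)$ and $\rho/n=\ln D/D\to0$. Since $(mp)^2\ge D$, we also get $p\rho=\ln D/(mp)\to0$.

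**Definition 2.** The *projection* $\Gamma$ is the graph on $U$ in which two nodes are adjacent if they have a common neighbor in $G$. A node $w\in W$ *violates* a graph $F$ on a subset of $U$ if it is adjacent in $G$ to both ends of some edge of $F$.

Let $\Delta$ be the largest degree in $W$. Eliminating $W$ leaves the graph $\Gamma$. Hence the smallest width of an elimination ordering that starts with all of $W$ is
$$tw_W(G)=\max\{\Delta,\ tw(\Gamma)\}\ \ge\ tw(G).$$

**Lemma 1.** *Whp $\Delta\le n/4$.*

*Proof.* The probability of failure is at most $m2^np^{n/4}=\theta\,2^np^{n/4-2}\to0$. □

**Definition 3.** The *half graph* $H_d$ has nodes $a_1,\dots,a_d,b_1,\dots,b_d$ and edges $a_ib_j$ for $i+j\le d+1$. Let $\mu_d$ be the largest density of a subgraph of $H_d$, and let $\mu_0=0$.

The sequence $\mu_d$ is nondecreasing, since $H_d$ is a subgraph of $H_{d+1}$.

**Lemma 2.** *Let $d\ge1$, $\lambda=\mu_d$, $r=\lceil\lambda\rceil-1$ and $g(i)=\lambda i-i(i+1)/2$. Then*
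$$\tfrac12d(d+1)-2\lambda d+2g(r)=0. \tag{1}$$
*Moreover, $\lambda\ge(d+1)/4$, $\ 3r<d$, and*
$$\mu_d=\max_{0\le i\le d/2}\frac{d(d+1)-2i(i+1)}{4(d-i)}=\frac{d}{2+\sqrt2}+O(1).$$

*Proof.* The density of $H_d$ is $(d+1)/4$. A bipartite graph on $v$ nodes has density at most $v/4$, so $\lambda\le d/2$.

The neighborhoods in each class are nested. Therefore some densest subgraph is obtained by deleting the last $i$ nodes of one class and the last $j$ nodes of the other. We have $i+j\le d$, since otherwise its density would be less than $d/4$. When $i+j\le d$, no two deleted nodes are adjacent, and the remaining graph satisfies
$$e-\lambda v=\tfrac12d(d+1)-2\lambda d+g(i)+g(j).$$
The function $g(i)=\sum_{l=1}^i(\lambda-l)$ is largest at $i=r$, and $2r<d$. This proves (1) and the formula with the maximum. The first four values are $\frac12,\frac34,1,\frac43$, so $3r<d$ for $d\le4$.

Since $2g(r)=(\lambda-\frac12)^2-(r+\frac12-\lambda)^2$, equation (1) gives
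$$0\le \tfrac12d(d+1)-2\lambda d+(\lambda-\tfrac12)^2\le\tfrac14 .$$
Hence $(d-\lambda)^2=d^2/2+O(d)$, which is the asymptotic formula. The middle expression decreases in $\lambda$ for $\lambda\le d/2$. At $\lambda=d/3$ it equals $-d^2/18+d/6+1/4$, which is negative for $d\ge5$. Thus $r<\lambda<d/3$ for $d\ge 5$. □

## 3 Triangulations that eliminate the larger level first

**Lemma 3.** *If the complement of $\Gamma$ contains $H_d$ as a subgraph, then $\Gamma$ has a path decomposition with $d+1$ bags of size $n-d$. In particular, $tw_W(G)\le\max\{\Delta,n-1-d\}$.*

*Proof.* For $l=0,\dots,d$, take the bag $U\setminus\{a_1,\dots,a_l,b_1,\dots,b_{d-l}\}$. Each node lies in consecutive bags. The only pairs that share no bag are the pairs $a_ib_j$ with $i+j\le d+1$. □

We find half graphs by Frieze's method [5], which combines a weak second moment estimate with concentration. We use two standard inequalities.

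- The van den Berg–Kesten inequality [2]: for independent Boolean variables, the probability that two increasing events occur on disjoint sets of variables is at most the product of their probabilities.
- Talagrand's inequality [1, Theorem 7.7.1]: let $Z$ be a function of independent variables that changes by at most one when one variable changes. Suppose that $Z\ge b$ can always be certified by the values of at most $2b$ variables. Then, for $b'<b$,
$$P(Z\le b')\,P(Z\ge b)\le\exp\big(-(b-b')^2/(8b)\big).$$

**Theorem 1.** *Assume (A), fix $0<\varepsilon<1$, and let $d=d(n)\ge0$ satisfy $\mu_d\le(1-\varepsilon)\rho$. Then whp the complement of $\Gamma$ contains $H_d$, and $tw_W(G)\le n-1-d$.*

*Proof.* We have $d=O(\rho)=o(n)$, so the second claim follows from the first by Lemmas 1 and 3. Assume $d\ge1$. Let $X$ count the injections $\varphi$ of the nodes of $H_d$ into $U$ such that no node violates $\varphi(H_d)$. A fixed $w\in W$ violates a fixed copy of $H_d$ with some probability $\pi\le p^2d^2=o(1)$.

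Consider two copies with $j$ common nodes. If $w$ violates both, the two witnessing edges are disjoint, are equal, or share exactly one node. The copies have at most $\mu_dj$ common edges and at most $jd^2$ pairs of edges of the last kind. By the van den Berg–Kesten inequality, $w$ violates both copies with probability at most
$$\pi^2+p^2j\mu_d+p^3jd^2 .$$
The nodes of $W$ are independent, and $pd^2=o(\rho)$. Hence the probability that neither copy is violated, divided by $(1-\pi)^{2m}$, is at most
$$\exp\left(\frac{\theta j(\mu_d+pd^2)}{(1-\pi)^2}\right)\le\Lambda^j,\qquad\text{where }\Lambda=D^{1-\varepsilon/2}.$$
The overlap $J$ of two independent uniform injections satisfies $E\binom Ji\le\binom{2d}i(2d/n)^i$. Therefore
$$\frac{EX^2}{(EX)^2}\le E\Lambda^J\le\exp(4d^2\Lambda/n)=\exp(o(d)),$$
because $d\Lambda/n=O(D^{-\varepsilon/2}\ln D)$. By the Cauchy–Schwarz inequality,
$$P(X>0)\ge\exp(-o(d)). \tag{2}$$

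By passing to subsequences, we may assume that $d$ is bounded or tends to infinity. In the first case (2) finishes the proof.

In the second case, let $Z$ be the largest $b$ such that the complement of $\Gamma$ contains $H_b$. It is a function of the independent neighborhoods of the nodes of $U$. Deleting a node from $H_b$ leaves a graph containing $H_{b-1}$, so Talagrand's inequality applies. Put $b=\lceil(1+\varepsilon/2)d\rceil$. By Lemma 2, $\mu_b\le(1-\varepsilon/2)\rho$ for large $n$, so (2) gives $P(Z\ge b)\ge\exp(-o(d))$. Hence $P(Z\le d)\le\exp(-\Omega(d)+o(d))\to0$. □

## 4 A lower bound for all triangulations

We work with tree decompositions of $G$ and call the edges of the tree *links*. The *separator* of a link is the intersection of its two bags.

A decomposition is *nice* if the tree has maximum degree at most three and the symmetric difference of adjacent bags has at most one node. Any decomposition can be made nice without increasing its width. First replace each bag by a tree of copies. Then replace each link by a path that deletes nodes down to the separator and adds nodes up to the other bag. Every original separation is still represented by a link.

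**Definition 4.** Let $f$ be a link with separator $S$. The nodes of $U\setminus S$ form two *sides* $A$ and $A'$, according to the part of the tree in which they occur. Put $s(f)=|A|+|A'|$. Given $d\ge1$, call $f$ *balanced* if both sides have at least $\lceil\mu_d\rceil$ nodes. The same notions with respect to $W$ are defined symmetrically.

A node of $W$ with neighbors in both sides belongs to $S$. If all bags have at most $n-d$ nodes, the number of such nodes is therefore at most
$$|S\cap W|\le s(f)-d. \tag{3}$$
Since $m\ge n$, the same inequality holds with the levels exchanged.

### Branching does not help

A tree decomposition need not contain a half graph among its separated pairs. The next lemma shows that it always contains something essentially as dense.

**Lemma 4.** *Let $1\le d<n$ and $0<\delta<1/4$. Suppose that every bag of a nice tree decomposition has at most $n-d$ nodes of $U$. Then there is a graph $F$ on a subset of $U$ such that*

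1. *$0<v(F)\le2d$ and $e(F)\ge(1-4\delta)\mu_d\,v(F)$;*
2. *$F$ is the union of at most $2/\delta+2$ complete bipartite graphs;*
3. *each of these joins subsets of the two sides of a link that is balanced or adjacent to a balanced link.*

*Proof.* We use the notation of Lemma 2.

*Equalizing the bags.* Delete $W$ from all bags. As long as a bag has fewer than $n-d$ nodes and an adjacent bag contains a node missing from it, add that node. At the end all bags have size $n-d$, since otherwise they would all be equal and could not cover $U$.

Now subdivide the links so that adjacent bags are equal or differ by exchanging one node, and each bag of degree three is adjacent only to copies of itself of degree two. The sides of each new link are subsets of the sides of the original link it comes from. It suffices to prove the lemma for this new decomposition. The $d$ nodes missing from a bag are divided into *branches*, one for each incident link.

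*Choosing a path.* Take a link whose smaller side is as large as possible, say of size $t^*$. Extend it in both directions to leaves, always entering a largest onward branch.

At a bag of degree three on this path, the unused branch is no larger than the onward branch. It is also no larger than the branch behind, which has at least $t^*$ nodes. Otherwise both sides of the onward link would have more than $t^*$ nodes.

For each bag of degree at most two on the path, record the *state* $(L,R)$ formed by its left and right branches. Then $|L|+|R|=d$, and $|L|$ grows from $0$ to $d$. There are two kinds of transitions between distinct consecutive states.

- An *exchange* leads from $(L,R)$ to $(L\cup\{u\},R\setminus\{u'\})$. Its link has sides $L\cup\{u\}$ and $R$.
- A *jump* across a bag of degree three leads from $(L,R)$ to $(L\cup Y,R\setminus Y)$. Its two links have these two states as their sides. Its size $\gamma=|Y|$ satisfies $1\le\gamma\le\min\{|L|,|R\setminus Y|\}$.

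Keep the part of the path from the last state with $|L|\le r$ to the first state with $|R|\le r$. Let $i\le r$ be the initial value of $|L|$ and $j\le r$ the final value of $|R|$. Let $F_0$ be the union of the complete bipartite graphs between the sides of the links of the retained transitions.

Every retained transition goes from a state with $|R|>r$ to a state with $|L|>r$. So the link of an exchange is balanced. For a jump with $|L|>r$, the first link is balanced. For a jump with $|L|\le r$, we have $|R\setminus Y|\ge d-2r>r$, and the second link is balanced. Thus all these links satisfy item 3.

*Counting.* The initial state contributes $i(d-i)$ edges. An exchange from $|L|=\ell$ adds $d-\ell$ edges, and a jump adds $\gamma(d-\ell-\gamma)$. No pair is counted twice, because the left sides increase and the right sides decrease. If all transitions were exchanges, the total would be
$$\tfrac12\big(d(d+1)-i(i+1)-j(j+1)\big).$$
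Each jump reduces this total by $\gamma(\gamma+1)/2$.

All nodes of $F_0$ lie in the initial $R$ or the final $L$. The sets $Y$ are pairwise disjoint and lie in both. Hence $v(F_0)\le2d-i-j-\sum\gamma$. Using (1), we obtain
$$e(F_0)-\lambda v(F_0)\ \ge\ \big(g(i)-g(r)\big)+\big(g(j)-g(r)\big)+\sum_{\text{jumps}}g(\gamma). \tag{4}$$

Every jump has $1\le\gamma\le d/3$. So $d\ge3$ and $\gamma+1\le(d+1)/2\le2\lambda$, which gives $g(\gamma)\ge0$.

If $i<r$, the first transition is a jump with $r-i<\gamma\le i$. The function $g$ is subadditive, and it increases on $\{0,\dots,r\}$. Hence
$$g(r)\le g(i)+g(r-i)\le g(i)+g(\gamma).$$
This jump ends with $|R|>r$, so it is not the last transition. Symmetrically, if $j<r$, the last jump compensates for the second term of (4). We conclude that $e(F_0)\ge\lambda v(F_0)$. Also $d\le v(F_0)\le2d$, and so $e(F_0)\ge d^2/4$.

*Using few links.* Put $h=\lceil\delta d\rceil$. Group the links defining $F_0$ by the value of $\lfloor|L|/h\rfloor$, where $L$ is the left side. There are at most $1/\delta+1$ groups. Let $F$ be defined by the first and last link of each group.

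If these two links have sides $(L,R)$ and $(L',R')$, every edge lost in the group joins $L'\setminus L$ to $R\setminus R'$. We have $|L'\setminus L|\le h-1$. The sets $R\setminus R'$ of different groups are disjoint and have total size at most $d$. So at most $\delta d^2\le4\delta\,e(F_0)$ edges are lost. □

### Two properties of the random graph

The next two lemmas use only $n\to\infty$, $D\to\infty$ and $m\ge n/2$, which still imply $p\rho\to0$. When $n\le m\le2n$, they can therefore be applied to both levels. Exchanging the levels preserves $D$ and replaces $\rho_U=\rho$ by $\rho_W=\rho m/n$.

**Lemma 5.** *Fix $\varepsilon>0$ and an integer $K\ge1$. Whp the following holds for every nonempty graph $F$ on a subset of $U$ that is a union of at most $K$ complete bipartite graphs. If $v(F)\le K\rho$ and $e(F)\ge(1+\varepsilon)\rho\,v(F)$, then more than $K\rho$ nodes violate $F$.*

*Proof.* Put $v=v(F)$. The density condition implies $v>\rho$. For large $D$, the number of such graphs on $v$ nodes is therefore at most $(3n/v)^v3^{Kv}\le(3^KD)^v$.

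A node $w$ violates $F$ if its neighbors in $F$ are exactly the ends of one edge. Hence the number $X$ of violating nodes is binomial, with
$$EX\ge m\,e(F)\,p^2(1-p)^v\ge(1-o(1))(1+\varepsilon)\,v\ln D .$$
Fix $z\in(0,1)$ with $(1-z)(1+\varepsilon)>1$. Markov's inequality for $z^X$ gives
$$P(X\le Kv)\le z^{-Kv}\exp(-(1-z)EX).$$
The union bound is thus at most $\sum_{v\ge1}(O(1)\,D^{-\kappa})^v$ for a constant $\kappa>0$, and it tends to zero. □

**Lemma 6.** *For every fixed $\eta\in(0,1)$ there is a constant $K$ such that whp the following holds. For all disjoint $A,A'\subseteq U$ with $|A|=|A'|=t\ge K\rho$, more than $\min\{4t,(1-\eta)m\}$ nodes of $W$ have neighbors in both sets.*

*Proof.* The number $X$ of these nodes is binomial with $EX\ge m(1-\exp(-pt))^2$. For $t\ge\rho$ and large $D$, there are at most $(3n/t)^{2t}\le D^{2t}$ pairs of sets. Choose a constant $\beta$ with $(1-\exp(-\beta))^2\ge1-\eta/2$, and put $t_1=\lceil\beta/p\rceil$.

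For $t\le t_1$ we have $EX\ge\kappa\theta t^2$, where $\kappa>0$ depends only on $\eta$. Take $K\ge\max\{1,24/\kappa\}$. Then $EX\ge24t\ln D$, and Chernoff's bound gives $P(X\le4t)\le\exp(-EX/8)\le D^{-3t}$. The union bound applies.

For $t>t_1$ it suffices to consider subsets of size $t_1$, and $t_1\ge\rho$ for large $n$. For these, Hoeffding's bound gives $P(X\le(1-\eta)m)\le\exp(-\eta^2m/2)$. The logarithm of the number of pairs is at most $2t_1\ln D=O(mp\rho)=o(m)$. □

### Mixing the levels does not help

By (3), a link with small $s(f)$ has few nodes of $W$ in its separator. The next lemma shows that the balanced links of a narrow decomposition have separators lying almost entirely in one level.

**Lemma 7.** *Assume (A) and fix $0<\varepsilon\le1$. Let $1\le d=O(\rho)$, and suppose that $a=\lceil\mu_d\rceil\ge(1+\varepsilon)\rho$. There is a constant $C$ such that whp every nice tree decomposition of $G$ with bags of size at most $n-d$ satisfies one of the following.*

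1. *With respect to $U$, every balanced link has $s(f)<Ca$.*
2. *We have $m\le(1+\varepsilon/4)n$, and with respect to $W$, every balanced link has $s(f)<Ca$.*

*Proof.* Put $\eta=\varepsilon/8$, and let $C$ be a sufficiently large even integer. We apply Lemmas 5 and 6 to $U$, and also to $W$ if $m\le(1+\varepsilon/4)n$. In the latter case $a\ge(1+\varepsilon/2)\rho_W$.

First, no balanced link has $s(f)=Ca$. Its sides would span a complete bipartite graph with classes of sizes $a$ and $Ca/2$. This graph has density $aC/(C+2)$, and by (3) at most $Ca$ nodes violate it. For large $C$ this contradicts Lemma 5, applied with $\varepsilon/4$.

A link lying between two balanced links is balanced, so the balanced links form a subtree. The values of $s$ on adjacent links differ by at most one. Hence, if alternative 1 fails, balanced links exist and all of them have $s(f)>Ca$.

Suppose that this is the case. We find a balanced link whose sides have comparable sizes. Start from a balanced link with near side $A$ and far side $A'$, where $|A|\le|A'|$. While $|A'|\ge2|A|+1$, move forward to the next link with the largest far side. Since the decomposition is nice, the new sides $A_1\supseteq A$ and $A_1'$ satisfy
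$$|A_1'|\ge(|A'|-1)/2\ge|A|,\qquad |A_1|\le|A|+|A_1'|+1\le2|A_1'|+1 .$$
So the walk stays on balanced links. It ends at a link $f$ whose smaller side has size $t$ with $Ca<s(f)\le3t+1\le4t$.

Let $S$ be the separator of $f$. By (3), $|S\cap W|<4t$. For large $C$, Lemma 6 applies and forces $|S\cap W|>(1-\eta)m$. Consequently,
$$m<\frac n{1-\eta}\le(1+\varepsilon/4)n\qquad\text{and}\qquad t>(1-\eta)n/4 .$$

If alternative 2 fails too, the same argument with respect to $W$ gives a separator $S'$ with $|S'\cap U|>(1-\eta)n$. One of the two sides of $f$ is disjoint from $S'$, because both separators belong to the same tree. Hence $t<\eta n$, which is impossible for $\eta\le1/8$. □

**Theorem 2.** *Assume (A), fix $0<\varepsilon\le1$, and let $d=d(n)$ satisfy $\mu_d\ge(1+\varepsilon)\rho$. Then whp $tw(G)\ge n-d$.*

*Proof.* It suffices to treat the smallest such $d$, which is $O(\rho)$. Suppose that $G$ has a nice tree decomposition with bags of size at most $n-d$. Let $Q\in\{U,W\}$ be the level supplied by Lemma 7. Then $\mu_d\ge(1+\varepsilon/2)\rho_Q$.

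Apply Lemma 4 to $Q$ with $\delta=\varepsilon/32$. The resulting graph $F$ has $O(\rho)$ nodes and density at least $(1+\varepsilon/4)\rho_Q$. It is a union of $O(1)$ complete bipartite graphs. Each of them comes from a link that is balanced or adjacent to a balanced link, and so has $s(f)\le Ca$. By (3), only $O(\rho)$ nodes violate $F$. Whp no such graph exists, by Lemma 5. □

## 5 Treewidth and the triangulation heuristics

For $c>0$, let $d(c)$ be the number of integers $d\ge1$ with $c\mu_d<1$.

**Theorem 3.** *Assume (A).*

1. *If $\theta=o(\ln n)$, then whp both $tw(G)$ and $tw_W(G)$ are*
$$n-(2+\sqrt2+o(1))\,\frac{\ln(n\theta)}{\theta}.$$
2. *If $\theta=(c+o(1))\ln n$, where $c>0$ is fixed and $c\mu_d\ne1$ for all $d$, then whp*
$$tw(G)=tw_W(G)=n-1-d(c).$$

*Proof.* In the first case $\rho\to\infty$. Apply Theorems 1 and 2 with the asymptotic formula of Lemma 2, and let $\varepsilon\to0$. In the second case $\rho\to1/c$. Apply Theorem 1 to $d(c)$ and Theorem 2 to $d(c)+1$. □

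**Table 1.** The treewidth of $G$ for $mp^2\sim c\ln n$.

| $c$ | $(2,\infty)$ | $(\frac43,2)$ | $(1,\frac43)$ | $(\frac34,1)$ | $(\frac8{13},\frac34)$ | $(\frac{10}{19},\frac8{13})$ |
|---|---|---|---|---|---|---|
| $tw(G)$ | $n-1$ | $n-2$ | $n-3$ | $n-4$ | $n-5$ | $n-6$ |

The threshold $c=2$ marks where the bound $tw(G)\le n$ of [11] becomes tight up to one. There the limiting distribution depends on whether the levels have exactly the same size.

**Theorem 4.** *Let $m\ge n$ and $\theta=2\ln n+\beta+o(1)$ for a fixed real $\beta$. Whp $tw(G)\in\{n-2,n-1\}$, and*
$$P\big(tw(G)=n-1\big)\to\begin{cases}\exp(-\frac12\exp(-\beta))&\text{if }m>n\text{ for all }n,\\[2pt] \exp(-\exp(-\beta))&\text{if }m=n\text{ for all }n.\end{cases}$$

*Proof.* Here $\rho\to1/2$. Lemma 1 and Theorem 2 with $d=2$ give the first claim.

Let $Y$ count the pairs of nodes without a common neighbor that lie in the same level of size $n$. If $Y>0$, then $tw(G)\le n-2$ by Lemmas 1 and 3, with the levels exchanged if necessary.

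Conversely, suppose that $tw(G)\le n-2$. Take a decomposition with bags of size at most $n-1$ in which no bag is contained in an adjacent one. Its separators have at most $n-2$ nodes. Apply Lemma 7, with $d=1$ and $\varepsilon=1/2$, to its nice refinement, and let $Q$ be the resulting level.

No bag contains $Q$. By the Helly property of subtrees, some original link $f$ has two nonempty sides in $Q$. This link is balanced, so $s(f)<C$. If $s(f)\ge3$, its sides span a path with two edges that is violated by fewer than $C$ nodes. This path has density $2/3$, while $\rho_Q\le9/16+o(1)$, contrary to Lemma 5. So $s(f)=2$.

The separator thus contains $|Q|-2$ nodes of $Q$. It follows that $|Q|=n$ and that the separator contains no other node. The two remaining nodes of $Q$ have no common neighbor, and $Y>0$.

It remains to find the limit of $P(Y=0)$, for which we use factorial moments. A given pair in $U$ is counted with probability $(1-p^2)^m\sim\exp(-\beta)/n^2$. For disjoint pairs these events are independent. Any $k$ distinct pairs are all counted with probability at most $\exp(-k\theta(1-p)^{2k})=O(n^{-2k})$. So the $k$-tuples of pairs that are not disjoint contribute $O(1/n)$ to the $k$th factorial moment. The number of counted pairs in $U$ is therefore asymptotically Poisson with mean $\frac12\exp(-\beta)$.

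If $m=n$, fix finitely many pairs in each level. The events for the two levels share only the $O(1)$ possible edges between the chosen nodes, and these edges are all absent with probability $1-O(p)$. Disregarding the chosen nodes as possible common neighbors makes the two events independent, and changes their probabilities by factors $1+O(p^2)$. Hence the joint factorial moments factor asymptotically, and $Y$ is asymptotically Poisson with mean $\exp(-\beta)$. □

In the first two ranges of Table 1, *minfill-pll* itself has optimal width whp, provided that minfill is also used within the smaller level. For $c>2$, any ordering starting with $W$ has width at most $n-1$. For $\frac43<c<2$, the graph $\Gamma$ is not complete. A node adjacent to all others then has larger fill than any node with a non-neighbor. So minfill starts with a node of the latter kind, and the width is at most $n-2$.

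**Corollary 1.** *Assume the hypotheses of either part of Theorem 3.*

1. *If $U$ is the top level, the formula of that part also holds whp for the moral graph of the network and for its PD graph, with any order of the parents.*
2. *Suppose that $m\le2^{n/2}$. In the first part, whp $\log_2 tts(G)=n-(2+\sqrt2+o(1))\rho$. In the second part, whp some triangulation that eliminates $W$ first has total table size at most $(d(c)+2)\,tts(G)$.*

*Proof.* The moral graph has treewidth $tw_W(G)$. The PD graph has treewidth at least $tw(G)$ by [11, Theorem 1]. Eliminate each bottom node and then its chain of auxiliary nodes, starting from the bottom. Each eliminated node has at most $\Delta+1$ neighbors, and what remains is a subgraph of $\Gamma$. So the treewidth of the PD graph is at most $\max\{\Delta+1,tw(\Gamma)\}$, and Lemma 1 proves item 1.

For item 2, take $d$ as in the application of Theorem 1 and make the bags of Lemma 3 complete. This triangulates $G$ with all nodes of $W$ simplicial. The total table size is at most
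$$(d+1)2^{n-d}+m2^{\Delta+1}\le(d+2)2^{n-d}.$$
On the other hand, $tts(G)\ge2^{tw(G)+1}$. □

**Corollary 2.** *Let $G(n,q)$ be the Erdős–Rényi graph, and put $\theta=-\ln(1-q)$. If $n\theta\to\infty$, both parts of Theorem 3 hold for its treewidth and pathwidth, under the respective conditions on $\theta$. In particular, whp*
$$tw\big(G(n,\tfrac12)\big)=n-(2+\sqrt2+o(1))\log_2n .$$

*Proof.* The formulas hold for the treewidth and pathwidth of $\Gamma$. The upper bound comes from Lemma 3. For the lower bound, whp $tw(G)>n/4\ge\Delta$, and hence $tw(\Gamma)\ge tw(G)$.

For fixed $n$ and $\theta$, let $m\to\infty$ with $p=\sqrt{\theta/m}$. The expected number of nodes of $W$ of degree at least three tends to zero. The numbers of nodes with the various two-element neighborhoods converge to independent Poisson variables with mean $\theta$. So $\Gamma$ converges in distribution to $G(n,q)$. This is a simple case of the known equivalence of the two models [8]. It now suffices to choose $m=m(n)\ge n$ so large that the total variation distance is at most $1/n$. □

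## 6 Conclusions

We determined the treewidth of random BROD graphs with $n\le m$ and $nmp^2\to\infty$. For $mp^2=o(\ln n)$ we obtained the number of saved nodes asymptotically. For $mp^2\sim c\ln n$ we obtained it exactly, apart from an explicit sequence of thresholds. In both cases the best ordering that eliminates the larger level first attains the formula. When the top level is the smaller one, moralization and parent divorcing attain it too. In these ranges, rank-one decomposition can therefore reduce the treewidth by more than the error term only when the top level is the larger one.

The results are asymptotic, and they leave two questions open. For $mp^2=o(\ln n)$ we proved $tw_W(G)-tw(G)=o(\rho)$, but we do not know for which densities this difference is zero. Also, Theorem 1 is not constructive, and we do not know whether a polynomial-time heuristic can reach the constant $2+\sqrt2$.
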